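# Chaos in the Discrete Zero Dynamics of Devil-Stick Propeller Motion at Arbitrarily Small Step Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete zero dynamics (DZD) of a devil-stick that receives $N$ equally spaced normal impulses per revolution is studied. Its continuous-time limit is integrable, yet it can be chaotic for every large $N$. Take any smooth regular constraint whose continuous dynamics is conservative, such as the circle of Khandelwal and Mukherjee. After a suitable shift of size $O(N^{-2})$ along the stick, and for suitably phased impulses, the DZD has a trapping interval of speeds with orbits of every period. Its entropy is at least $\log\frac{1+\sqrt5}{2}$ per revolution, and no speed-dependent invariant is analytic at all speeds. The order $N^{-2}$ is sharp. For a fixed regular constraint and large $N$ the entropy is at most $\log2$, and this bound is also sharp. These theorems place no restriction on the sign or the point of application of the impulses. An example with $N=6$ is given in which every impulse lands on the stick.

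## Nomenclature

| Symbol | Meaning |
|---|---|
| $g$ | acceleration due to gravity |
| $\theta,\ \omega$ | orientation and angular velocity of the stick |
| $e,\ n$ | unit vectors $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$ |
| $N,\ \Delta$ | impulses per revolution, and step angle $2\pi/N$ |
| $\xi$ | phase of the impulses, $\xi\in[0,1)$ |
| $\Phi,\ \varepsilon$ | constraint on the center-of-mass, and its offset along the stick |
| $w,\ F$ | normalized speed, and its return map over one revolution |

## I. Introduction

In the propeller trick, a devil-stick is kept spinning in a vertical plane by repeated strikes. Khandelwal and Mukherjee [1] designed this motion with a discrete virtual holonomic constraint (DVHC), which places the center-of-mass on a circle at each strike. The motion that remains is the DZD. This paper determines how far the DZD can depart from its continuous-time limit.

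With one passive coordinate, a regular virtual holonomic constraint yields integrable dynamics [5], [6], and the squared speed returns by an affine map. This holds for the continuously forced devil-stick [3] and for the hybrid zero dynamics of planar bipeds [7]. The work on DVHCs [1], [2], [4] suggests an equally simple picture. In [1], periodic solutions are proved to exist when the angular offset $\phi$ of the circle is $\pm\pi/2$. It is stated there, on numerical evidence, that no other $\phi$ admits them. An approximate invariant is given, and the existence of an exact one is left open.

We show that this picture fails at low speeds, however small the step. The main contributions are:

- For every regular conservative constraint and all large $N$, suitable offsets of size $O(N^{-2})$ give orbits of every period, with entropy bounded below independently of $N$ (Theorem 1). For the circle, this disproves the statement about $\phi$.
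- At these parameters, no speed-dependent exact invariant is analytic at all speeds (Corollary 1). For a tuned phase and offset, the return map is uniformly expanding on an invariant interval (Theorem 2).
- Within any fixed range of offsets of such a constraint, bounded motion requires an offset of size $O(N^{-2})$ (Theorem 3).
- For a fixed regular constraint and large $N$, the sharp upper bound on the entropy is $\log2$ per revolution (Theorem 4). For unrestricted constraints it is $(N-O(1))\log2$ (Proposition 1).

Chaos arising from a unimodal return map was found in ball juggling by Bühler and Koditschek [8]. Fiedler and Scheurle [9] showed that discretizing a homoclinic orbit can create chaos, in a parameter range that is exponentially narrow for analytic schemes. Our motions also lie near a homoclinic orbit. The DZD, however, is singular at zero speed and has a fold there that survives rescaling. The tools from interval dynamics are those of [10]–[12].

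Section II gives the model and Section III analyzes its return map. Sections IV and V contain the constructions and the matching bounds. Section VI treats $N=6$. Technical estimates are proved in the Appendix.

## II. System Dynamics

### A. Discrete Zero Dynamics

Impulses along $n$ are applied at the angles $\theta_k=-\pi+(k+\xi)\Delta$. A DVHC places the center-of-mass at $\Phi(\theta_k)$, where $\Phi$ is smooth and $2\pi$-periodic. Let $\omega_k>0$ be the angular velocity in the flight that ends at $\theta_k$. This flight lasts $\Delta/\omega_k$.

An impulse preserves the velocity component along $e$. Computing that component on the two adjacent parabolas gives

$$a_k\omega_{k+1}+\frac{g\Delta\sin\theta_k}{2\omega_{k+1}}=b_k\omega_k-\frac{g\Delta\sin\theta_k}{2\omega_k},\tag{1}$$

where

$$a_k=e(\theta_k)\cdot\frac{\Phi(\theta_{k+1})-\Phi(\theta_k)}{\Delta},\qquad b_k=e(\theta_k)\cdot\frac{\Phi(\theta_k)-\Phi(\theta_{k-1})}{\Delta}.$$

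For the circle $\Phi=R(\cos\phi\,e-\sin\phi\,n)$, this is the DZD of [1]. As in [1], $\omega_{k+1}$ is the larger root of (1). The solution stops if that root is not real and positive.

### B. Regular Constraints and the Offset

The constraint is *regular* if $\alpha\triangleq e\cdot\Phi'>0$ everywhere. The case $\alpha<0$ reduces to this one under $\theta\mapsto\theta+\pi$. Define

$$\chi=\frac{e\cdot\Phi''}{\alpha},\quad \mu(\theta)=\exp\Big(2\int_0^\theta\chi\Big),\quad \Lambda=\frac{\mu(-\pi)}{\mu(\pi)},\quad \Gamma=-2g\int_{-\pi}^{\pi}\frac{\mu\sin\theta}{\alpha}\,d\theta.$$

The continuous zero dynamics is $\ddot\theta+\chi\dot\theta^2=-g\sin\theta/\alpha$. Over a revolution from $-\pi$ to $\pi$, it sends $\dot\theta^2$ to $\Lambda\dot\theta^2+\Gamma/\mu(\pi)$.

**Definition 1.** A regular constraint is *conservative* if $\Lambda=1$ and $\Gamma=0$.

We apply (1) to the shifted constraint $\Phi+\varepsilon e$. The shift leaves $\alpha$ unchanged and multiplies $\mu$ by $\exp(-2\varepsilon\int_0^\theta\alpha^{-1})$. Since $\int_0^\theta\alpha^{-1}$ has the sign of $\sin\theta$ on $(-\pi,\pi)$,

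$$\partial_\varepsilon\Lambda>0,\qquad\partial_\varepsilon\Gamma>0.\tag{2}$$

The circle $\Phi=-Rn$, which has $\phi=\pi/2$, is conservative. Up to scale, its shifts are the circles with $\cot\phi=\varepsilon/R$.

Except in Proposition 1, a regular $\Phi$ is fixed and $\varepsilon$ lies in a fixed bounded range. The constants $c,C>0$, the $O(\cdot)$ terms and the meaning of "large $N$" depend only on these data.

### C. Return Map and Entropy

Put $\omega_k=\kappa w_k$ with $\kappa^2=g\Delta^2/(2\alpha(\pi))$. Then (1) becomes

$$w_{k+1}-\frac{s_k}{w_{k+1}}=\varrho_kw_k+\frac{s_k}{w_k},\qquad \varrho_k=\frac{b_k}{a_k},\quad s_k=\frac{\alpha(\pi)}{a_k}\,\frac{\sin((k+\xi)\Delta)}{\Delta}.\tag{3}$$

Here $\varrho_k=1+O(1/N)$. The return map $F:w_0\mapsto w_N$ may be only partially defined. Let $\operatorname{ent}F$ be the supremum of its topological entropy over compact sets $K$ in its domain with $F(K)=K$. Periods are counted in revolutions.

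**Lemma 1** ([10]–[12]). Let $F$ be continuous on its domain.

(a) If the domain is a union of $L$ intervals on which $F$ is monotone, then $\operatorname{ent}F\le\log L$.

(b) If $L$ disjoint compact intervals each have an image containing all of them, then $\operatorname{ent}F\ge\log L$.

(c) Suppose $F$ is defined on $[w_a,w_b]$, that $w_a<w_c<w_b$, and that
$$F(w_c)<w_a,\qquad F(w_a)>w_b,\qquad F(w_b)>w_c.\tag{4}$$
Then $[w_a,w_b]$ contains orbits of every least period, and an invariant set of entropy at least $\log\frac{1+\sqrt5}2$.

In (c), the image of $[w_a,w_c]$ covers both subintervals and the image of $[w_c,w_b]$ covers the first. Itineraries are unambiguous because $w_c$ is mapped outside both.

## III. Analysis of the Return Map

### A. Folds

Write $E_k=w_k^2$. If $s_k\ge0$, then (3) has exactly one positive root. Squaring (3) gives

$$E_{k+1}+\frac{s_k^2}{E_{k+1}}=\varrho_k^2E_k+\frac{s_k^2}{E_k}+2(1+\varrho_k)s_k.\tag{5}$$

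With $t=w_{k+1}/w_k$, (3) also gives $E_{k+1}-\varrho_k^2E_k=s_k(1+\varrho_k+t+\varrho_k/t)$. Hence, for $s_k\ge0$,

$$E_{k+1}\ge\varrho_k^2E_k+(1+\sqrt{\varrho_k})^2s_k,\qquad \frac{dE_{k+1}}{dE_k}=\frac{\varrho_k^2-s_k^2/E_k^2}{1-s_k^2/E_{k+1}^2}.\tag{6}$$

The step is decreasing below the *fold* $E_k=s_k/\varrho_k$ and increasing above it. When $\varrho_k=1$, its minimum value is $(3+2\sqrt2)s_k\ge5.8s_k$.

Let $M$ be the number of $k\ge0$ with $\theta_k<0$. The first $M$ steps have $s_k\ge0$, and define $P(w_0)=E_M$ for every $w_0>0$.

Read backward, each remaining step has the form (3) with coefficients $1/\varrho_k$ and $-s_k/\varrho_k\ge0$. These steps define $Q(w_N)=E_M$ for every $w_N>0$. They are the forward steps, with phase $1-\xi$, of the mirror image $\theta\mapsto\operatorname{diag}(-1,1)\Phi(-\theta)$ of the constraint. Every estimate for $P$ therefore has a counterpart for $Q$.

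**Lemma 2.** For large $N$ the following hold.

(a) There is $w_l\ge1/10$ such that $Q$ increases strictly to infinity on $[w_l,\infty)$. The value $F(w)$ exists exactly when $P(w)\ge Q(w_l)$, and it is then the unique $w'\ge w_l$ with $Q(w')=P(w)$.

(b) $P$ has at most two intervals of monotonicity in $[w_l,\infty)$.

(c) Let $2/9\le\xi\le7/9$. Then $w_l^2=|s_{N-1}|$, $P(w)=p(x)$ and $Q(w)=q(\tilde x)$, where
$$x=(\varrho_0w-s_0/w)^2,\qquad \tilde x=\varrho_{N-1}^{-2}(w-w_l^2/w)^2,$$
and $p,q$ are smooth with positive derivatives on $[0,\infty)$.

*Proof.* (a) For $s_k<0$, the two roots of (3) have product $|s_k|$. So $w_{k+1}$ is the larger root exactly when $E_{k+1}\ge|s_k|$, that is, when the backward step starts at or above its fold. By (6), the values of $w_N$ for which this holds at every backward step form a half-line $[w_l,\infty)$, on which $Q$ increases to infinity.

On this half-line $|s_{N-1}|\le w_N^2$ and $w_{N-1}^2\ge|s_{N-2}|\ge0.9$. The last step gives $\varrho_{N-1}w_{N-1}-w_N^2/w_{N-1}\le2w_N$, which forces $w_N\ge1/10$.

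(b) For $2\le k<M$ we have $s_k\le(2+o(1))s_{k-1}$, while $E_k\ge(4-o(1))s_{k-1}$ by (6). These steps always start above their folds. If $\xi\ge2/9$, so does step $1$, because $5.8\xi>1+\xi$. If $\xi<2/9$, then step $0$ starts above its fold, because $w_l^2\ge|s_{N-1}|=1-\xi+o(1)$. In either case at most one step can fold.

(c) By the proof of (b), only the initial step of each half can fold. By (5), that step satisfies $E_1+s_0^2/E_1=x+(2+4\varrho_0)s_0$, and likewise for the mirror image. ∎

In case (c), $P$ has its minimum at $w_c=\sqrt{s_0/\varrho_0}$. We put

$$w_r=w_c^2/w_l,\qquad\eta=P(w_c)-Q(w_l).$$

Then $P(w_r)=P(w_l)$, and $F$ is defined for all $w>0$ when $\eta\ge0$.

### B. Limit of Small Steps

The next three lemmas are proved in the Appendix. Let $\mu_k=\mu(\theta_k-\Delta/2)$ and

$$W(E)=E+\sum_{k=1}^N\frac{4k^3}{(E+2k^2)^2}.$$

**Lemma 3.** (a) For $w,w'\ge1/10$,

$$\mu_M[P(w)-Q(w')]=\mu_0\Big[W(w^2)-\frac{W(w'^2)}{\Lambda}\Big]+\frac{\Gamma}{\kappa^2}+O\Big(1+\frac{w^2+w'^2}{N^2}\Big),\tag{7}$$

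where $\mu,\Lambda,\Gamma$ belong to the shifted constraint.

(b) Let $1/4\le\xi\le3/4$, and suppose $\Gamma=0$ at $\varepsilon=0$. Then $|\partial_\varepsilon\eta|\le CN^2$, and $\eta$ takes every value in $[-1,1]$ on $|\varepsilon|\le CN^{-2}\log N$. If $\Phi$ is conservative, the logarithm can be omitted.

The limiting recursion is (5) with $\varrho_k=1$ and $s_k=k+\xi$, started from $E_1+\xi^2/E_1=x+6\xi$ with $E_1>\xi$. Along it, define

$$\Pi_\xi(x)=\prod_{k\ge1}\frac{E_k^2-s_k^2}{E_k^2-s_{k-1}^2},\qquad x\ge0.\tag{8}$$

**Lemma 4.** Fix $\xi\in[1/4,3/4]$. As $N\to\infty$ and $\varepsilon\to0$,
$$p'\to\mu(-\pi)\Pi_\xi,\qquad q'\to\mu(\pi)\Pi_{1-\xi}$$
uniformly on bounded sets. On this range of $\xi$, the function $\Pi_\xi(x)$ is continuous, takes values in $(0,1]$, and is uniformly Lipschitz in $x$. Moreover, $\Pi_\xi(0)$ increases with $\xi$.

For $\xi=3/4$, write $y=4w^2$ and $y'=4w'^2$. The points $w_l,w_c,w_r$ then tend to $y=1,3,9$. Lemma 4 gives, uniformly on compact sets of positive speeds,

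$$P(w)-Q(w')=\eta+\frac{\mu(\pi)}4\big[\Lambda G(y)-\tilde G(y')\big]+o(1),\tag{9}$$

where

$$G(y)=4\int_0^{(y-3)^2/(4y)}\Pi_{3/4},\qquad\tilde G(y)=4\int_0^{(y-1)^2/(4y)}\Pi_{1/4}.$$

**Lemma 5.** $\tilde G(3)<1<G(6)$, and $\tilde G(6)<3\le G(1)\le4<\tilde G(9)<5$.

## IV. Chaotic Propeller Motion

**Theorem 1.** Let $\Phi$ be conservative. For every large $N$ there is a nonempty open set of pairs $(\xi,\varepsilon)$, with $|\varepsilon|\le CN^{-2}$, for which:

1. $F$ is defined for every $w>0$ and maps $[w_l,w_r]$ into its interior.
2. This interval contains orbits of every least period, and an invariant set of entropy at least $\log\frac{1+\sqrt5}{2}$.

At $\xi=3/4$, the set contains an interval of offsets of length at least $cN^{-2}$.

*Proof.* Take $\xi=3/4$. By Lemma 5, we can fix $y_a\in(1,3)$ with $G(y_a)>\tilde G(6)$. Note that $\tilde G(y_a)>0$. Let $w_a$ and $w_b$ correspond to $y=y_a$ and $y=6$.

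Apply (9) with $\Lambda=1$, together with Lemma 5. There is $\eta_0\in(0,1)$ such that, for large $N$, $|\varepsilon|\le CN^{-2}$ and $0<\eta<\eta_0$,

$$Q(w_l)<P(w_c)<Q(w_a),\qquad P(w_l)<Q(w_r),$$
$$P(w_a)>Q(w_b),\qquad P(w_b)>Q(w_c).$$

On $[w_l,w_r]$, the function $P$ lies between $P(w_c)$ and $P(w_l)$. Lemma 2(a) therefore gives the first claim, and also gives (4). Lemma 1(c) yields the second claim.

By Lemma 3(b), $0<\eta<\eta_0$ holds on an interval of offsets of length at least $cN^{-2}$. The inequalities are strict, so they persist under small changes of $(\xi,\varepsilon)$. ∎

The approximate invariant in [1] is not periodic in $\theta$ when $\ph\ne\pm\pi/2$. We therefore allow invariants that are not periodic.

**Corollary 1.** Let $N$ and $\varepsilon$ be as in Theorem 1. If $\mathcal I(\theta,\omega)$ is real analytic on $\mathbb R\times(0,\infty)$ and constant along all solutions of the DZD, then it does not depend on $\omega$.

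*Proof.* For every $j$ we have $\mathcal I(\theta_0,\kappa w)=\mathcal I(\theta_0+2\pi j,\kappa F^j(w))$. The map $F$ is smooth on $[w_l,w_r]$ and $F'(w_c)=0$. Hence $\partial_\omega\mathcal I(\theta_0,\kappa w)=0$ at every point of this interval whose orbit meets $w_c$.

There are infinitely many such points. Otherwise the iterates of $F$ would have boundedly many monotone pieces there, and the entropy would vanish. So $\partial_\omega\mathcal I(\theta_0,\cdot)\equiv0$. This holds for an interval of values of $\theta_0$, and hence for all of them. ∎

Positive entropy does not prevent most speeds from converging to a periodic orbit. The next theorem rules this out on a whole interval, at tuned parameters.

**Theorem 2.** Let $\Phi$ be conservative. There is an absolute constant $\delta>0$ with the following property. For $\xi=\frac12+\delta$ and every large $N$, there is an offset $\varepsilon=O(N^{-2})$ for which $F$ maps $[w_l,w_r]$ into itself. In a smooth coordinate on this interval, $F$ has slope of magnitude at least $1+\delta$ everywhere except at $w_c$.

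*Proof.* Choose $\varepsilon$ with $\eta=0$, by Lemma 3(b). Put $z(w)=\sqrt{Q(w)-Q(w_l)}$, which is a smooth coordinate by Lemma 2(c). Then $z(F(w))=\sqrt{P(w)-P(w_c)}$. By Lemma 4, the magnitude of the slope converges uniformly to

$$\frac{Z_\xi(x)}{Z_{1-\xi}(\tilde x)}\cdot\frac{w^2+\xi}{w^2+1-\xi},\qquad Z_\xi(x)=\Pi_\xi(x)\Big(\frac1x\int_0^x\Pi_\xi\Big)^{-1/2}.$$

On the limiting interval, $w^2=\frac12+O(\delta)$ and $x,\tilde x=O(\delta^2)$. The limit therefore equals

$$\sqrt{\Pi_\xi(0)/\Pi_{1-\xi}(0)}\;\big(1+2\delta+O(\delta^2)\big).$$

By Lemma 4, the square root is at least $1$ and tends to $1$ as $\delta\to0$. Fix $\delta$ small. For large $N$, the magnitude of the slope then lies in $[1+\delta,3/2]$.

On $[w_l,w_r]$, the map $F$ has minimum $F(w_c)=w_l$ and takes its maximum at both endpoints. In the coordinate $z$, this maximum is at most $\frac32\min\{z(w_c),\,z(w_r)-z(w_c)\}<z(w_r)$. The interval is therefore invariant. ∎

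*Remark 1.* These motions pass $\theta=\pi$ with $\omega=O(\Delta)$. Contact with a fold is necessary for chaos, since every step preserves order above its fold. Assumption 1 of [1] is a speed bound that excludes such contact. Corollary 1 does not exclude invariants defined only at high speeds.

## V. Limits on the Offset and the Entropy

### A. Size of the Offset

**Theorem 3.** Let $\Phi$ be conservative and $N$ large. If the DZD has a bounded solution defined for all $k\ge0$, at any phase, then $|\varepsilon|\le CN^{-2}$.

*Proof.* After the first revolution, the speeds $w_{jN}$ are at least $1/10$, by Lemma 2(a). For consecutive ones, the left side of (7) vanishes. Average (7) over the revolutions, along a subsequence on which the mean of $W$ converges to some $\bar W\ge0$. Since $E\le W(E)$,

$$\mu_0(1-\Lambda^{-1})\bar W+\Gamma/\kappa^2=O(1+\bar W/N^2).$$

By (2), both terms on the left have the sign of $\varepsilon$. Their sum has magnitude at least $c|\varepsilon|(\bar W+N^2)$, and the claim follows. ∎

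*Remark 2.* For the circle with $\phi\in[\pi/4,3\pi/4]$, periodic solutions thus require $|\phi-\pi/2|\le CN^{-2}$. By Theorem 1 they occur on an interval of length $cN^{-2}$. The statement in [1] is correct to this order and to no higher order.

### B. Size of the Entropy

**Theorem 4.** (a) For every regular $\Phi$, all large $N$ and every phase, $\operatorname{ent}F\le\log2$.

(b) There is a regular trigonometric polynomial $\Phi$ such that, for all large $N$, equality holds at $\xi=3/4$ and some $\varepsilon=O(N^{-2}\log N)$.

*Proof.* (a) Invariant sets lie in $[w_l,\infty)$. Apply Lemma 2(a),(b) and Lemma 1(a).

(b) Let $\psi=\sin3\theta-\sin5\theta$. For $A\ge0$, the equation $2(u+u'')=1+A\psi'$ has a trigonometric polynomial solution $u$. Put $\Phi=R[ue+(u'-1)n]$. Then

$$\alpha=R,\qquad \mu=\exp(-\theta-A\psi),\qquad \Lambda=\exp(2\pi),$$
$$\Gamma=\frac{4g}{R}\int_0^\pi\sinh(\theta+A\psi)\sin\theta\,d\theta.$$

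We have $\Gamma>0$ at $A=0$. On $[0,\pi]$, the function $\psi=-2\cos4\theta\sin\theta$ equals $-2$ at $\pi/2$ and has maximum below $2$. So $\Gamma<0$ for large $A$. Choose $A$ with $\Gamma=0$.

By Lemma 5, $\Lambda G(1)>\tilde G(9)$. Use Lemma 3(b) to make $\eta$ a small fixed negative number. Then (9) gives

$$P(w_c)<Q(w_l),\qquad P(w_l)=P(w_r)>Q(w_r).$$

Two disjoint subintervals of $[w_l,w_r]$ are therefore each mapped onto it, and Lemma 1(b) applies. ∎

The bound $\log2$ fails if the constraint is unrestricted and may depend on $N$.

**Proposition 1.** Let $N\ge5$. Every DVHC with all $a_k\ne0$ has entropy at most $N\log2$ per revolution. Some such DVHC has entropy at least $(N-4)\log2$.

*Proof.* The larger root of (1) is a monotone function of the right side, defined on an interval. The right side has at most two monotone pieces. Lemma 1(a) gives the upper bound.

For the construction, choose a phase with all $\sin\theta_k\ne0$. Write (1) as

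$$A_k\omega_{k+1}-1/\omega_{k+1}=B_k\omega_k+1/\omega_k,\qquad (A_k,B_k)=-\frac{2(a_k,b_k)}{g\Delta\sin\theta_k}.$$

With $n_k=n(\theta_k)$, the displacement in the flight after impulse $k$ is $\Delta(b_{k+1}n_k-a_kn_{k+1})/\sin\Delta$. So the coefficients may be chosen freely, subject to

$$\textstyle\sum_k(b_kn_{k-1}-a_kn_{k+1})=0.\tag{10}$$

Start from $K_{N-3}=[1/4,4]$. For $k=N-4,\dots,1$, take $B_k=1$ and $A_k$ so large that $A_k\omega-1/\omega>2$ on $K_{k+1}$. Step $k$ then maps two disjoint compact intervals onto $K_{k+1}$. Let $K_k$ be their convex hull.

Take $A_0=1$ and $B_0=-\lambda^{-6}$. Step $0$ is a bijection of $(0,\infty)$. For small $\lambda>0$, the preimage $K_0$ of $K_1$ lies in $\lambda^3[1/2,2]$.

In the last three steps put $b_k=\lambda a_k$. The three vectors $\lambda n_{k-1}-n_{k+1}$ span the plane and satisfy a linear relation with the nonzero coefficients $1,-2\cos\Delta,1$. Hence (10) has solutions with all three $|a_k|$ arbitrarily large. In that limit each of the three steps tends to $\omega\mapsto\lambda\omega$, so together they map $K_{N-3}$ over $K_0$.

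Thus $2^{N-4}$ disjoint subintervals of $K_0$ each cover $K_0$, and Lemma 1(b) applies. ∎

## VI. Numerical Example

The DZD does not involve the length of the stick, and the theorems above do not ensure that the impulses land on it. We check this for the data of [1]: $N=6$, $R=1$ m, length $0.5$ m, and inertia per unit mass $J/m=1/48$ m².

Choose

$$\varrho=\frac{\sin(\phi+\pi/6)}{\sin(\phi-\pi/6)}=0.9933,\qquad\theta_0=-\pi+\arctan\frac{5\sqrt3}{7},$$

so that $\phi\approx\pi/2+0.00582$. In a speed unit of approximately $0.9813$ rad/s, the DZD is exactly (3) with $\varrho_k=\varrho$ and

$$(s_0,\dots,s_5)=(5,6,1,-5,-6,-1).$$

The orbit of $w_c=\sqrt{5/\varrho}$ was evaluated to seven digits and is shown rounded.

| Revolution | $w_0$ | $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5$ | $w_6$ |
|---|---|---|---|---|---|---|---|
| 1 | 2.244 | 5.386 | 7.287 | 7.509 | 5.952 | 2.568 | 1.490 |
| 2 | 1.490 | 5.712 | 7.522 | 7.733 | 6.233 | 3.527 | 2.872 |
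| 3 | 2.872 | 5.502 | 7.370 | 7.588 | 6.052 | 3.059 | 2.271 |

Only step $0$ can fold, so the first row gives the minimum of each of $w_1,\dots,w_6$. Hence $F$ is defined for all $w>0$. Every motion is bounded, because $F(w)/w\to\varrho^6<1$ as $w\to\infty$.

The table shows that $F(w_c)<w_c<F^3(w_c)<F^2(w_c)$. The interval $[F(w_c),F^2(w_c)]$ is therefore invariant, and (4) holds with $w_a,w_b$ just inside its endpoints. It contains orbits of every period.

On this interval, each of $w_1,\dots,w_6$ lies between its entries in the first two rows. The impulse is

$$\frac{I_k}{m}=\frac{\omega_{k+1}\cos(\phi-\frac\pi6)-\omega_k\cos(\phi+\frac\pi6)}{\Delta}+\frac{g\Delta\cos\theta_k}{2}\Big(\frac1{\omega_k}+\frac1{\omega_{k+1}}\Big).$$

Its point of application $r_k=J(\omega_{k+1}-\omega_k)/I_k$ can be written as

$$r_k=\frac{d_k}{48f_k},\qquad d_k=\frac{w_{k+1}-w_k}{w_{k+1}+w_k},\qquad f_k=\bar c_k+\frac{5.335\cos\theta_k}{w_kw_{k+1}},$$

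where $0.472<\bar c_k<0.483$. The table gives:

- $f_0>0.053$ and $|d_0|<0.59$;
- $f_k>0.34$ and $|d_k|<1$ for $k=1,\dots,4$;
- $f_5<-0.036$ and $|d_5|<0.41$.

Thus $|r_k|<0.24$ m on the whole interval, and every impulse lands on the stick. The last impulse of each revolution acts on the opposite face from the other five.

## VII. Conclusion

Sampling a regular constraint can put one fold into its return map, and refining the step does not remove it. For conservative constraints and large $N$, this fold produces chaos at offsets of size $O(N^{-2})$, which are the only offsets that allow bounded motion. The sharp entropy bound for a fixed regular constraint is $\log2$ per revolution. Two questions remain open: whether the circle is chaotic at $\phi=\pi/2$ exactly for some step, and what its largest entropy is.

## Appendix: Estimates for Small Steps

### A. Proof of Lemma 3

(a) Put $H=w^2$ and $D_k=H+2k^2$. Write (5) as

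$$E_{k+1}=\varrho_k^2E_k+2(1+\varrho_k)s_k+\gamma_k,\qquad\gamma_k=\frac{s_k^2(E_{k+1}-E_k)}{E_kE_{k+1}}.\tag{11}$$

For $k<M$ we have $s_k=k+O(1+k^2/N)$. Products of at most $N$ consecutive $\varrho_k$ are bounded above and below, and $\sum_{j<k}s_j\ge ck(k-1)$ for $k\le M$. Since $H\ge1/100$, (6) gives $E_k\ge cD_k$. Thus $\gamma_k=O(1)$, and (11) gives $E_k\le CD_k$.

It follows from (11), and then by summation, that for $k\ge1$

$$E_{k+1}-E_k=4k+O(1+D_k/N),\qquad E_k=D_k\big(1+O(1/k+k/N)\big).$$

Substituting these into $\gamma_k$, and using $\mu_{k+1}=\mu_0+O(k/N)$, we obtain

$$\mu_{k+1}\gamma_k=\mu_0\frac{4k^3}{D_k^2}+O\Big(\frac1{k^2}+\frac1N\Big).\tag{12}$$

Taylor expansion at $\theta_k$ gives $a_k=\alpha(1+\Delta\chi/2+O(\Delta^2))$, and $b_k$ is obtained from $a_k$ by replacing $\Delta$ with $-\Delta$. So $\log\varrho_k$ is odd in $\Delta$ and equals $-\Delta\chi+O(\Delta^3)$. Together with the midpoint rule, this yields

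$$\mu_{k+1}\varrho_k^2=\mu_k+O(N^{-3}),$$
$$2\mu_{k+1}(1+\varrho_k)s_k=-\frac{2g}{\kappa^2}\int_{\theta_k-\Delta/2}^{\theta_k+\Delta/2}\frac{\mu\sin\theta}{\alpha}\,d\theta+O(N^{-1}).\tag{13}$$

Multiply (11) by $\mu_{k+1}$ and sum over $k<M$. The terms of $W$ with $k\ge M$ total $O(1)$. By (12) and (13),

$$\mu_MP(w)=\mu_0W(H)-\frac{2g}{\kappa^2}\int_{\theta_0-\Delta/2}^{\theta_M-\Delta/2}\frac{\mu\sin\theta}{\alpha}\,d\theta+O(1+H/N^2).$$

Subtract the mirror formula for $Q(w')$, and use $\mu_N=\mu_0/\Lambda$. The two integrals join into one whose endpoints are within $\Delta$ of $\pm\pi$. Since $\sin\theta=O(\Delta)$ there, this term is $\Gamma/\kappa^2+O(1)$. This proves (7).

(b) For $E$ in a compact subset of $(0,\infty)$, we have $W(E)=\log N+O(1)$. Hence

$$\mu_M\eta=\Gamma/\kappa^2+\mu_0(1-\Lambda^{-1})\log N+O(1).$$

By (2), the first term has the sign of $\varepsilon$ and magnitude at least $c|\varepsilon|N^2$. In the conservative case, $1-\Lambda^{-1}=O(\varepsilon)$. The intermediate value theorem gives both claims about the range of $\eta$.

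The derivatives of $a_k$ and $b_k$ in $\varepsilon$ are $O(1/N)$. Along the orbit of $w_c$ we have $\partial_\varepsilon E_1=O(1/N)$. Differentiating (5) gives

$$|\partial_\varepsilon E_{k+1}|\le\varrho_k^2(1+Ck^{-2})|\partial_\varepsilon E_k|+CN.$$

So $\partial_\varepsilon p(0)=O(N^2)$. The same holds for $q(0)$, and $\eta=p(0)-q(0)$. ∎

### B. Proof of Lemma 4

By (6),

$$p'(x)=\frac1{1-s_0^2/E_1^2}\prod_{k=1}^{M-1}\varrho_k^2\,\frac{1-s_k^2/(\varrho_kE_k)^2}{1-s_k^2/E_{k+1}^2}.$$

By (13), $\prod\varrho_k^2\to\mu(-\pi)$. Each remaining factor converges to its value on the limiting recursion, and is $1+O(k^{-2})$ uniformly because $E_k\ge ck^2$. This proves convergence to (8), and its continuity. The proof for $q'$ is the same.

The factors of (8) lie in $(0,1)$ and are bounded away from zero, by the proof of Lemma 2(b). The derivatives $\partial_xE_k$ are bounded, being partial products of the form above. Hence $|\partial_x\log\Pi_\xi|\le C\sum s_k^2/E_k^3\le C$.

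At $x=0$, put $u_k=s_k/E_k<1$ and $t_k=s_k/s_{k-1}>1$. Then $u_1=(3-2\sqrt2)t_1$ and $u_{k+1}=t_{k+1}\,s_k/E_{k+1}$. By homogeneity and (6), $s_k/E_{k+1}$ is an increasing function of $u_k$.

Each $t_k$ decreases with $\xi$, so each $u_k$ does too. The $k$-th factor of (8) is $(1-u_k^2)/(1-u_k^2/t_k^2)$, which decreases in both $u_k$ and $t_k$. Thus $\Pi_\xi(0)$ increases with $\xi$. ∎

### C. Proof of Lemma 5

Multiply $E_k$, $s_k$ and $x$ by $4$, which preserves the recursion. The $k$-th factor of (8) is $1-\nu_k$, where

$$\nu_k=\frac{s_k^2-s_{k-1}^2}{E_k^2-s_{k-1}^2}.$$

For $\xi=3/4$ we have $s_k=4k+3$ and $E_1\ge17$. By (6), $E_k\ge8k^2+4k+5$, so

$$\nu_k\le\frac{32k+8}{(8k^2+6)(8k^2+8k+4)}.$$

Hence $\sum\nu_k\le\frac17+\sum_{k\ge2}\frac1{2k^3}<\frac14$, and $\frac34\le\Pi_{3/4}\le1$. This gives $3\le G(1)\le4$ and $G(6)\ge9/8$.

For $\xi=1/4$ we have $s_k=4k+1$ and $E_2\ge5.8s_1=29$. By (6), $E_k\ge8k^2-4k+5$ for $k\ge2$, so

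$$\nu_k\le\frac{32k-8}{(8k^2-8k+8)(8k^2+2)}.$$

Hence $\sum_{k\ge2}\nu_k\le\frac7{102}+\sum_{k\ge3}\frac1{6k(k-1)}<0.16$.

The first factor is $(E_1^2-25)/(E_1^2-1)$, and $dx=(1-E_1^{-2})\,dE_1$. Its integral is

$$T(y)=E+\frac{25}{E}-(78-48\sqrt2),\qquad E+\frac1E=y+\frac1y+4,\quad E>1.$$

Therefore $0.84\,T\le\tilde G\le T$. Direct evaluation gives $T(3)<0.6$, $T(6)<2.5$ and $4.8<T(9)<4.9$. The remaining inequalities follow. ∎

## References

[1] A. Khandelwal and R. Mukherjee, "Discrete VHCs for propeller motion of a devil-stick using purely impulsive inputs," arXiv:2508.15040, 2025.

[2] A. Khandelwal and R. Mukherjee, "A two-dimensional map of arbitrary period," arXiv:2412.15002, 2024.

[3] A. Khandelwal and R. Mukherjee, "Propeller motion of a devil-stick using normal forcing," arXiv:2501.17789, 2025.

[4] A. Khandelwal and R. Mukherjee, "Planar juggling of a devil-stick using discrete VHCs," arXiv:2509.08085, 2025.

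[5] A. Shiriaev, J. W. Perram, and C. Canudas-de-Wit, "Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[6] M. Maggiore and L. Consolini, "Virtual holonomic constraints for Euler–Lagrange systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[8] M. Bühler and D. E. Koditschek, "From stable to chaotic juggling: Theory, simulation, and experiments," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1990.

[9] B. Fiedler and J. Scheurle, "Discretization of homoclinic orbits, rapid forcing and 'invisible' chaos," *Mem. Amer. Math. Soc.*, vol. 119, no. 570, 1996.

[10] T.-Y. Li and J. A. Yorke, "Period three implies chaos," *Amer. Math. Monthly*, vol. 82, 1975.

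[11] L. Block, J. Guckenheimer, M. Misiurewicz, and L.-S. Young, "Periodic points and topological entropy of one dimensional maps," in *Lecture Notes in Math.*, vol. 819, Springer, 1980.

[12] M. Misiurewicz and W. Szlenk, "Entropy of piecewise monotone mappings," *Studia Math.*, vol. 67, 1980.
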